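# The Variational Decomposition in One Line: Expand, Then Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a proper loss, the risk of a probabilistic classifier is the sum of a *calibration error* and a *refinement error*. Berta, Holzmüller, Jordan and Bach expressed these two terms, together with sharpness and uncertainty, through minimal risks. We derive their theorem from one displayed line. We *expand* the loss over the classes, then *swap* each label coordinate for its conditional mean, as the definition of that mean allows. The loss is never conditioned on anything, and no lemma or earlier decomposition is needed. The proof covers non-strict and infinite-valued losses and includes uniqueness of the minimizers. The identities involved are known, and our contribution is a more direct derivation.

## 1 Introduction

A trained classifier $f$ is often recalibrated by passing its output through a second map $g$. It is natural to ask how much risk this can remove. The main theorem of Berta et al. (2025) gives the answer for every proper loss: the best $g$ removes exactly the calibration error and leaves exactly the refinement error.

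Their proof uses two lemmas, a regular conditional distribution and the decomposition of Bröcker (2009), followed by separate computations for uncertainty and sharpness. Like Bröcker's own argument, it first averages the loss over the label for a fixed prediction, and then averages over predictions. We show that this two-stage average can be skipped. Apart from basic properties of expectation, it is enough to use two definitions already needed to state the theorem: those of a proper loss and of the calibrated scores.

In Section 3, we give these definitions and state the theorem. In Section 4, we explain the argument and compare it with earlier ones. The complete proof is in Appendix A. Appendix B comments on the scope of the statement and is not used in the proof.

## 2 Related work

**Decompositions of proper losses.** Murphy (1973) decomposed the Brier score, and DeGroot and Fienberg (1983) treated general binary proper losses. Bröcker (2009) covered strictly proper losses on finitely many classes, and also observed that the calibrated scores are the unique best post-processing. The equalities in our main display amount to his Eq. 8 with a post-processed forecast. Pohle (2020) and Dimitriadis et al. (2021) write calibration error as a difference of risks.

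**Optimal post-processing.** Holzmann and Eulert (2014, Theorem 3) prove that the conditional law is the unique optimal forecast for real-valued strictly proper scores, working with Markov kernels. Błasiok et al. (2023) relate binary calibration to the gain from post-processing. Foster and Hart (2026, Theorem 2 and the discussion after it) obtain refinement as a minimum for finite sequences, by summing bin by bin.

The closest recent work is Charpentier and Fernandes Machado (2026). Their Theorem 2.1 decomposes the risk relative to any $\sigma$-algebra, and their Proposition 4.1 writes the excess risk of any recalibration map as an expected divergence. The latter is our Equation (4). They state their results for real-valued losses and describe their proofs as standard conditional expectation arguments.

**Linearity in the label.** Writing a multi-class loss as an inner product with a vector of partial losses is standard (Reid et al., 2012; Foster and Hart, 2026). Using functions built from the loss as tests that cannot distinguish two label distributions is the idea behind loss outcome indistinguishability (Gopalan et al., 2023). We borrow both devices.

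## 3 Calibration-refinement decomposition

We recall the setting of Berta et al. (2025) and then state their result.

**Notation.** Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with its Borel $\sigma$-algebra. Its vertices $\mathcal Y_k=\{\delta_1,\dots,\delta_k\}$ encode the labels. Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y_k$, and let $\bar p=\mathbb E[Y]$. A classifier is a measurable map $f:\mathcal X\to\Delta_k$, and we write $Z=f(X)$ for its prediction. We set $0\cdot\infty=0$.

### 3.1 Proper losses

A loss is a map $\ell:\Delta_k\times\mathcal Y_k\to\mathbb R\cup\{\infty\}$. The partial losses $\ell_i=\ell(\cdot,\delta_i)$ are understood to be measurable, so that risks make sense (see Remark B.2). The expected loss of a prediction $p$ under a label distribution $q\in\Delta_k$ is

$$
\ell(p,q)=\sum_{i=1}^k q_i\,\ell_i(p). \tag{1}
$$

**Definition 3.1 (Proper loss).** The loss $\ell$ is *proper* if $\ell(p,q)\ge\ell(q,q)$ for all $p,q\in\Delta_k$. It is *strictly proper* if the inequality is strict whenever $p\ne q$.

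Taking $q=\delta_i$ gives $\ell_i\ge\ell_i(\delta_i)>-\infty$. A proper loss is therefore bounded below, and $\operatorname{Risk}(f)=\mathbb E[\ell(f(X),Y)]$ exists in $\mathbb R\cup\{\infty\}$.

### 3.2 Terms of the decomposition

The *calibrated scores* are $C=g^*(Z)$, where $g^*:\Delta_k\to\Delta_k$ is the measurable map $g^*(q)=\mathbb E[Y\mid Z=q]$. By the definition of conditional expectation,

$$
\mathbb E[Y_i\,h(Z)]=\mathbb E[C_i\,h(Z)],\qquad i=1,\dots,k, \tag{2}
$$

for all measurable $h:\Delta_k\to[0,\infty]$. Shifting $h$ by a constant, the same holds whenever $h$ is bounded below.

With the divergence $d_\ell(p,q)=\ell(p,q)-\ell(q,q)$, the refinement error, calibration error, sharpness and uncertainty are, in this order,

$$
\mathcal R_\ell(f)=\mathbb E[\ell(C,C)],\quad
\mathcal K_\ell(f)=\mathbb E[d_\ell(Z,C)],\quad
\mathcal S_\ell(f)=\mathbb E[d_\ell(\bar p,C)],\quad
\mathcal U_\ell(Y)=\ell(\bar p,\bar p).
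$$

### 3.3 The variational formulas

**Theorem 3.2 (Berta et al., 2025, Theorem 3.4).** *Fix $k\ge2$, a proper loss $\ell$ and a classifier $f$. With $g$ ranging over measurable maps $\Delta_k\to\Delta_k$ and $c$ over constant classifiers,*

$$
\begin{aligned}
\text{(a)}\quad \mathcal R_\ell(f)&=\min_g\operatorname{Risk}(g\circ f),\\
\text{(b)}\quad \mathcal K_\ell(f)&=\operatorname{Risk}(f)-\min_g\operatorname{Risk}(g\circ f),\\
\text{(c)}\quad \mathcal S_\ell(f)&=\min_c\operatorname{Risk}(c)-\min_g\operatorname{Risk}(g\circ f),\\
\text{(d)}\quad \mathcal U_\ell(Y)&=\min_c\operatorname{Risk}(c).
\end{aligned}
$$

*The map $g^*$ and the constant $c^*\equiv\bar p$ are minimizers. When $\ell$ is strictly proper, every minimizing $g$ equals $g^*$ outside a $P_Z$-null set, and $c^*$ is the only minimizing constant.*

As in the original statement, (b) and (c) presuppose that their right-hand sides are not $\infty-\infty$, that is, that the subtracted minimum is finite. This is automatic for strictly proper losses and for real-valued ones. When it fails, the left-hand sides are undefined too (Remark B.1), so no case is lost.

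Bröcker's decomposition $\operatorname{Risk}(f)=\mathcal K_\ell(f)+\mathcal R_\ell(f)$ is an input to the original proof. Here it follows by adding (a) and (b).

## 4 Our method: summing over classes

### 4.1 The intuition

Picture the joint law of $(Z,Y)$ as a table with one row per prediction and one column per class. The risk is a weighted sum over this table, and the usual proofs compute it row by row. For continuous predictions every row has probability zero, so summing a row requires conditioning the loss on $Z$.

There are only $k$ columns, however, and each column sum is an ordinary expectation of the form $\mathbb E[Y_i\,h(Z)]$. These are the expectations that define $C$. We can thus replace $Y$ by $C$ at once, after which properness bounds the risk of every $g\circ f$ from below. The slack in this one inequality is zero at $g^*$, the calibration error at the identity, and the sharpness at the constant $\bar p$.

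### 4.2 Comparison with earlier proofs

| Step | Berta et al. (2025) | Bröcker (2009) | This paper |
|---|---|---|---|
| Replacing $Y$ by $C$ | Regular conditional distribution and iterated integral (Lemma A.5) | Tower property, then evaluation of the conditional loss (Eqs. 6–8) | Definition of $C$ |
| Optimality of $g^*$ | A second lemma, using the first twice (Lemma A.6) | Sufficiency and two decompositions (Eqs. 13, 15) | Properness, in the same line |
| Calibration error | Bröcker's decomposition | Eqs. 9–10 | Slack at $g=\mathrm{id}$ |
| Sharpness | Separate computation | Separate computation (Eqs. 11–13) | Slack at $g\equiv\bar p$ |
| Finite minimum, needed for uniqueness | Not checked | Not discussed | Comparison with $g\equiv\bar p$ |

The shortest earlier route we know runs Bröcker's Eqs. 6–10 with $g(Z)$ as the forecast, which gives Proposition 4.1 of Charpentier and Fernandes Machado (2026). Against that route, our saving is the first row of the table. We do not form the conditional expectation of a possibly non-integrable loss, apply the tower property, or invoke the rule that treats $Z$ as a constant under conditioning.

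## 5 Conclusion

The four variational formulas and the uniqueness of their minimizers follow from the definitions of properness and of the calibrated scores, with no intermediate result. The gain over the shortest conditioning argument is modest, since that argument is already brief and reaches the same identity. One limitation is that summing over classes requires a discrete label set. This is the setting of the theorem, but continuous outcomes still call for conditional distributions.

## References

- E. Berta, D. Holzmüller, M. I. Jordan and F. Bach. Rethinking early stopping: Refine, then calibrate. arXiv:2501.19195, 2025.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.
- J. Bröcker. Reliability, sufficiency, and the decomposition of proper scores. *Quarterly Journal of the Royal Meteorological Society*, 135:1512–1519, 2009. Equation numbers refer to arXiv:0806.0813.
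- A. Charpentier and A. Fernandes Machado. Decomposing probabilistic scores: Reliability, information loss and uncertainty. arXiv:2603.15232, 2026.
- M. H. DeGroot and S. E. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 32:12–22, 1983.
- T. Dimitriadis, T. Gneiting and A. I. Jordan. Stable reliability diagrams for probabilistic classifiers. *PNAS*, 118(8), 2021.
- D. P. Foster and S. Hart. Proper calibeating. arXiv:2605.26703, 2026.
- P. Gopalan, L. Hu, M. P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
- H. Holzmann and M. Eulert. The role of the information set for forecasting—with applications to risk management. *Annals of Applied Statistics*, 8(1):595–621, 2014.
- A. H. Murphy. A new vector partition of the probability score. *Journal of Applied Meteorology*, 12:595–600, 1973.
- M.-O. Pohle. The Murphy decomposition and the calibration-resolution principle: A new perspective on forecast evaluation. arXiv:2005.01835, 2020.
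- M. Reid, R. Williamson and P. Sun. The convexity and design of composite multiclass losses. *ICML*, 2012.

## Appendix A. Proof of Theorem 3.2

*Proof.* For any measurable $g$, expand by (1), swap by (2) with $h=\ell_i\circ g$, and apply properness:

$$
\operatorname{Risk}(g\circ f)
=\sum_i\mathbb E\big[Y_i\,\ell_i(g(Z))\big]
=\sum_i\mathbb E\big[C_i\,\ell_i(g(Z))\big]
=\mathbb E[\ell(g(Z),C)]
\ \ge\ \mathbb E[\ell(C,C)]. \tag{3}
$$

Equality holds at $g=g^*$, which proves (a). A constant $c$ has risk $\ell(c,\bar p)$ by (1), so (d) and the claims about $c^*$ are Definition 3.1 at $q=\bar p$.

When $\mathcal R_\ell(f)$ is finite, subtracting it in (3) gives

$$
\operatorname{Risk}(g\circ f)-\mathcal R_\ell(f)=\mathbb E[d_\ell(g(Z),C)]. \tag{4}
$$

This is (b) for $g=\mathrm{id}$ and (c) for $g\equiv\bar p$.

If $\ell$ is strictly proper, then (3) with $g\equiv\bar p$ gives $\mathcal R_\ell(f)\le\ell(\bar p,\bar p)<\ell(p,\bar p)\le\infty$ for any $p\ne\bar p$, so (4) applies. For a minimizer $g$, the nonnegative variable $d_\ell(g(Z),C)$ then has mean zero. It vanishes almost surely, and strict properness yields $g(Z)=C=g^*(Z)$ almost surely. $\square$

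## Appendix B. Scope of the statement

The first two remarks explain the conventions of Section 3. The third covers the remaining quantities that Berta et al. (2025) display alongside their theorem.

**Remark B.1 (Infinite refinement error).** Suppose that $\mathcal R_\ell(f)=\infty$, as happens for the proper loss $\ell\equiv\infty$. We show that $\mathcal K_\ell(f)$ and $\mathcal S_\ell(f)$ are then undefined.

Let $F=\{q:\ell(q,q)<\infty\}$. If $q\in F$ has support $I$, then every $q'$ with the same support satisfies

$$
\ell(q',q')\le\ell(q,q')\le\max_{i\in I}\ell_i(q)<\infty .
$$

There are finitely many supports, so $q\mapsto\ell(q,q)$ is bounded on $F$. Hence $\mathcal R_\ell(f)=\infty$ forces $\mathbb P(C\notin F)>0$. On this event, properness makes $d_\ell(p,C)$ equal to $\infty-\infty$ for every $p$.

**Remark B.2 (Measurability).** Berta et al. (2025) leave measurability of $\ell$ in the prediction implicit, and use it when they integrate. It does not follow from properness. For $k=3$, the loss $\ell_i(p)=\mathbf 1\{i\ne a(p)\}$ is proper for any choice of $a(p)\in\arg\max_j p_j$.

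Let $X$ be uniform on $(1/3,1/2)$, let $f(t)=(t,t,1-2t)$, and let $Y\equiv\delta_1$. Set $a(f(t))=1$ for $t$ in a set $N$ that is not Lebesgue measurable, and $a(f(t))=2$ otherwise. Then $\ell(f(X),Y)=\mathbf 1\{X\notin N\}$, so $\operatorname{Risk}(f)$ is undefined.

**Remark B.3 (Irreducible and grouping loss).** Equations (2) to (4) do not use the fact that $Z$ lies in the simplex. Apply them with $X$ in place of $Z$ and $Q=\mathbb E[Y\mid X]$ in place of $C$. Then (3) shows that the least risk over all classifiers, the irreducible loss, is $\mathbb E[\ell(Q,Q)]$. When this is finite, (4) identifies the excess risk of $f$ as the reducible loss $\mathbb E[d_\ell(Z,Q)]$, and that of $g^*\circ f$ as the grouping loss $\mathbb E[d_\ell(C,Q)]$.
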